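# Retention Without Eviction: Logarithmic Over-Provisioning Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retention-aware cache gives each file an expiry date when the file is written. We ask whether these dates can replace eviction when capacity is a hard limit and requests are arbitrary. For unit-size files and at most one request per time slot, the price is a logarithmic factor in space. Fix $\alpha>1$. To incur at most $\alpha$ times the misses of the best offline cache of size $B$, plus $\epsilon$ misses per slot, an online cache that never evicts needs capacity $\Theta(B\log_\alpha(1/\epsilon))$ as $\epsilon\to0$. A deterministic pricing rule attains this bound. Our lower bound is asymptotically within a factor of two of the upper bound. It holds for randomized policies, for timers that are reset on hits, and for a suitable stationary source known to the policy. We obtain a corresponding trade-off for delay plus convex flash damage. Finally, we consider $n$ cooperating caches with distances in $[1,\Delta]$ and linear damage at rate $\rho\le1$. With every cache enlarged by a factor $O(\log(2\Delta/\rho))$, a randomized policy that never evicts is $O(\log n+\log\Delta)$-competitive against the best offline choice of placement, retention and eviction.

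## I. Introduction

Writing a file to flash for a long retention time wears the device more than writing it for a short one. Shukla and Abouzeid [1] therefore proposed that a cache choose a retention time for every write, weighing retrieval delay against flash damage. Such a cache frees space in two ways: files expire, and files are evicted.

Offline, expiry is enough. The DARE policy of [1] lets each copy expire after the last request that it serves, so no live copy has to be removed. Online, [1] first computes retention times for Poisson requests under a "large cache" assumption, meaning unlimited capacity, and then adds an eviction rule. Work on time-to-live (TTL) caches likewise tends to constrain only the average occupancy, or to charge rent for space.

This leaves open how large a cache must be for expiry alone to work. In a cache that never evicts, the device knows at write time when the cells can be erased, and other nodes know how long the copy can be used. The difficulty is that a file keeps its space after its popularity ends. Long retentions can leave the cache full of dead files when a burst arrives. Short retentions make it fetch and write the same files repeatedly.

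Our first contribution (Sections III and IV) determines the required capacity, for unit-size files and at most one request per slot. We design Price-Aware REtention (PARE), which puts a price on future cache space and lets each miss buy as much retention as its delay is worth. With capacity $B(\lceil\log_\alpha(1/\epsilon)\rceil+1)$, PARE incurs at most $\alpha$ times the optimal misses for capacity $B$, plus $\epsilon$ misses per slot. For fixed $\alpha>1$ and $\epsilon\to0$, every randomized timer policy needs asymptotically at least half this capacity. LRU needs only $O_\alpha(B)$, whatever $\epsilon$ is. Timers and eviction are therefore separated by an unbounded factor in space, and the separation persists for a stationary source with temporal correlations.

Our second contribution (Section V) adds convex damage. Suppose that all files have the same delay, and let $\Gamma>1$ be the retention whose damage equals that delay. With capacity $\beta B$, for an integer $\beta\ge1$, PARE is $4\Gamma^{1/(\beta+1)}$-competitive in delay plus damage. The exponent is optimal for fixed $B$ and $\beta$.

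Our third contribution (Section VI) treats networks in which a request may use a copy at any node. One logarithmic factor in space still suffices, independently of the number of nodes. For linear damage the competitive ratio is $O(\log n+\log\Delta)$, which is optimal in the worst case when distances are hop counts. On hierarchical networks the policy is deterministic and its delay is within a factor 16 of optimal, up to a small additive term. For this guarantee its space is optimal up to a constant in the worst case.

Three directions are left open in [1]: temporal correlations, networks of caches, and joint optimization of retention and eviction. Our results address them through competitive analysis with larger caches. We do not compute an exactly optimal joint policy at equal capacity.

## II. Preliminaries

### A. Model assumptions

*1) Cache-level assumptions.* Time is divided into slots $1,\dots,T$, each of which contains one request or is idle. Files have unit size and come from an unbounded catalogue. Caches start empty.

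On a miss, the file is fetched and served, and it may then be written with an integer retention $R\ge0$. A file written in slot $t$ is readable, and occupies one unit of space, in slots $t+1,\dots,t+R$. Thus $R=0$ means that it is not written.

**Definition 1.** An online policy is *retention-only* if it writes only on misses and never removes a file before it expires. A *timer policy* has one further power: on a hit, it may reset the expiry of the requested file to any value, at no cost. A policy has *capacity* $K$ if it never holds more than $K$ files, for any request string and any outcome of its random choices.

Our upper bounds use retention-only policies, and our lower bounds cover all timer policies. Request strings are fixed independently of the policy's random choices. Random lifetimes, such as the exponential ones in [1], are a special case of randomization.

*2) Device-level assumptions.* A write with retention $R$ causes damage $f(R)$, where $f:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $f(0)=0$. This includes the polynomials of [1]. Reads cause no damage.

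### B. Costs and the offline benchmark

A miss on file $m$ incurs a delay $\delta_m\in[\delta_{\min},\delta_{\max}]$, where $\delta_{\min}>0$. The *cost* of a policy is its total delay plus its total damage.

An *offline schedule* $S$ knows the request string, writes on misses, holds at most $B$ files, and may evict. It pays damage only for the time that each copy actually stays in the cache. We write $\mathrm{occ}(S)\le BT$ for the number of files it holds, summed over all slots. We write $\mathrm{OPT}_B$ for the least number of misses of any offline schedule. This is Belady's optimum [2], with writing optional.

### C. Retention-only caches vs. earlier TTL models

The approximation of LRU by a TTL cache goes back to Fagin [4] and Che et al. [5], and rests on stochastic assumptions. Basu et al. [6] adapt timers to meet targets on hit rate and average size, under Markovian traffic with a non-stationary component. Carra et al. [7] and Carlsson and Eager [8] study elastic storage, the latter in the worst case.

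When a hard limit is imposed, eviction is usually added back, as in [1], [9] and in caching with rental costs [10]. We know of no earlier worst-case characterization for caches that have a hard limit and free space only through timers.

### D. Prior policies and tools

Sleator and Tarjan [3] showed that LRU achieves any fixed ratio $\alpha>1$ with a constant factor more space. Distributed paging with eviction was studied on general networks by Awerbuch, Bartal and Fiat [13]. On hierarchies, Li et al. [14] gave a constant-competitive evicting policy whose space factor is linear in the depth, and showed that this order is necessary.

We borrow several ideas.

- Prices that grow exponentially with committed load come from the admission control of Awerbuch, Azar and Plotkin [11]. There, each request states its duration. Here, the policy chooses the duration without knowing how long the file will be useful.
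- One step of our lower bound resembles the analysis of randomized ski rental [12].
- Our network policy uses accounting by clusters as in [14], moves a file one level per miss as in leave-copy-down [15], and relies on the tree embedding of [16].

## III. Retention-Only Caching for a Finite Cache

### A. The online policy, PARE

PARE has parameters $\alpha>1$ and $\lambda>0$, and a *cap* $R_m\in(0,\infty]$ for each file. Every miss creates a *lease*, an open interval $(t,e)$ of real time. The file is held in the integer slots inside this interval, so its retention is $\lceil e-t\rceil-1$.

Let $n(\tau)$ be the number of leases created so far that contain $\tau$. The price of space at time $\tau$ is $p(n(\tau))$, where

$$p(j)=\lambda\,\alpha^{\lfloor j/B\rfloor}.$$

On a hit, PARE does nothing. On a miss for file $m$ in slot $t$, it takes the largest $e\le t+R_m$ such that

$$\int_t^e p(n(\tau))\,d\tau\le\delta_m. \tag{1}$$

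We call the integral the *payment* of the lease. Payments are only an accounting device. A lease is *capped* if $e=t+R_m$. Every other lease pays exactly $\delta_m$.

**Example 1.** Let $B=1$, $\alpha=2$, $\lambda=1/8$ and $\delta_m=1$, with no caps.

| Slot | Request | Prices paid | Lease | Retention |
|---|---|---|---|---|
| 1 | a | $1/8$ | $(1,9)$ | 7 |
| 2 | b | $1/4$ | $(2,6)$ | 3 |
| 3 | c | $1/2$ | $(3,5)$ | 1 |
| 4 | d | $1$ | $(4,5)$ | 0 |
| 5 | c | $1/2$, then $1/4$ | $(5,8)$ | 2 |

Retentions shrink during the burst and recover as earlier leases end. At most three files are held.

### B. Space and delay of PARE

**Lemma 1.** *For every integer $g\ge1$ with $g\lambda<\delta_{\max}$, PARE has capacity*

$$g-1+B\left\lceil\log_\alpha\frac{\delta_{\max}}{g\lambda}\right\rceil .$$

**Lemma 2.** *Let $S$ be any offline schedule. With no caps,*

$$\mathrm{delay}(\mathrm{PARE})\le\alpha\,\mathrm{delay}(S)+\lambda\,\mathrm{occ}(S).$$

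*With caps $R_m=f^{-1}(\delta_m)$, the same bound holds with $\mathrm{cost}(S)$ in place of $\mathrm{delay}(S)$.*

*Proof.* See Appendix A for both lemmas. ∎

**Theorem 1.** *For every $\alpha>1$ and $0<\epsilon<1$, there is a deterministic retention-only policy with capacity $B(\lceil\log_\alpha(1/\epsilon)\rceil+1)$ such that, on every request string,*

$$\mathrm{misses}\le\alpha\,\mathrm{OPT}_B+\epsilon T.$$

*Proof.* Run PARE with $\delta_m=1$, $\lambda=\epsilon/B$ and no caps. Apply Lemma 1 with $g=B$, and Lemma 2 with $\mathrm{occ}(S)\le BT$. ∎

## IV. How Large Must the Cache Be?

The next theorem shows that the logarithm in Theorem 1 is unavoidable.

**Theorem 2.** *Let $\alpha\ge1$, $\epsilon>0$ and $q>1$, and suppose that*

$$\omega:=\frac1q\left(\frac{q-1}{\ln q}-\alpha\right)>0. \tag{2}$$

*If $K<B\log_q(\omega/\epsilon)$, then the following hold.*

*(a) No randomized timer policy with capacity $K$ satisfies $\mathbb E[\mathrm{misses}]\le\alpha\,\mathrm{OPT}_B+\epsilon T+O(1)$ on all request strings.*

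*(b) There is a request source, stationary and ergodic up to renaming of files, on which LRU with capacity $B$ misses only the first request for each file. If $r$ is the rate of these misses per slot, every timer policy with capacity $K$ has*

$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{misses}]}{T}>\alpha r+\epsilon,$$

*even if it knows the law of the source.*

*Proof.* See Appendix B. ∎

The hard strings request one set of $B$ files at a time. If their timers are short, the files are requested again after enough of them have expired. If their timers are long, the files are abandoned and take space from their successors.

These strings contain idle slots. The proof is unchanged if the idle slots request one extra file, for which the benchmark is given one extra unit of space. Then $\epsilon$ is an additive error in the miss ratio.

Two choices of $q$ are useful. First, $(q-1)/\ln q>\sqrt q$ for $q>1$, so $q=\alpha^2$ satisfies (2) when $\alpha>1$. Second,

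$$y\ge4,\quad q=2y\ln y\quad\Longrightarrow\quad\frac{q-1}{\ln q}\ge y. \tag{3}$$

The conclusion of (3) is equivalent to $\ln(y/(2\ln y))\ge1/y$. This holds at $y=4$, and beyond that point the left side increases while the right side decreases.

**Corollary 1.** *Let $K^*$ be the least capacity with which a randomized timer policy achieves the guarantee of Theorem 1 in expectation. For fixed $\alpha>1$ and $\epsilon\to0$, uniformly in $B$,*

$$\frac12-o(1)\ \le\ \frac{K^*}{B\log_\alpha(1/\epsilon)}\ \le\ 1+o(1).$$

*The constant $1/2$ can be replaced by one that tends to $1$ as $\alpha\to\infty$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, use Theorem 2 with $q=\alpha^2$. For $\alpha\ge2$, (3) also allows $q=4\alpha\ln(2\alpha)$, and then $\ln\alpha/\ln q\to1$. ∎

## V. Delay, Damage and Space Trade-offs

We now compare total costs. Define

$$\Gamma=\frac{\delta_{\max}}{\delta_{\min}}\,f^{-1}(\delta_{\min}).$$

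A policy is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{cost}(S)+O(1)$ for every request string and every offline schedule $S$.

**Theorem 3.** *Let $\beta\ge1$ be an integer, and let $\Gamma>1$.*

*(a) With suitable parameters, PARE has capacity $\beta B$ and is $4\Gamma^{1/(\beta+1)}$-competitive, with no additive term.*

*(b) If all delays are equal and a randomized timer policy with capacity $\beta B$ is $c$-competitive, where $c\ge1$, then*

$$8c\ln(4c)\ \ge\ (\Gamma/B)^{1/(\beta+1)}.$$

*Proof.* See Appendix C. ∎

For example, take the quadratic damage used in [1] and a common delay $\delta$. For fixed $B$ and $\beta$, the best competitive ratio is $\delta^{1/(2\beta+2)-o(1)}$ as $\delta\to\infty$. For any damage function, with equal delays and $\Gamma\ge B^2$, the least space factor that gives ratio 8 is $\Theta(\log\Gamma)$ as $\Gamma\to\infty$.

## VI. Retention-Only Caching for a Network of Caches

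### A. System model

The network is a metric $d$ on $n\ge2$ nodes, with distances between distinct nodes in $[1,\Delta]$. Each file has an *origin* node, which keeps it permanently outside its cache. Each slot contains at most one request in the whole network. A request names a file and a node.

A node *has* a file in a slot if it is the origin, holds a readable copy, or has received the file in that slot. It may then write the file, or send it to another node at a cost equal to their distance. The requesting node must have the requested file in the slot of the request. The *delay* is the total cost of all transfers, including those that only place copies. Damage is linear, $f(R)=\rho R$ with $0<\rho\le1$, so total damage is $\rho$ times total occupancy.

An offline schedule holds at most $B_u\ge1$ files at node $u$. It may transfer, write and evict any files in any slot. A retention-only policy transfers and writes only the requested file, only when the requesting node lacks it, and never removes a copy early.

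Recall that an *ultrametric* satisfies $d(u,w)\le\max\{d(u,v),d(v,w)\}$. We call such networks *hierarchical*. Fakcharoenphol, Rao and Talwar [16] showed that every $n$-point metric $d$ admits a random ultrametric $d'\ge d$ with

$$\mathbb E[d'(u,v)]\le\sigma\,d(u,v)\quad\text{for all }u,v,$$

where $\sigma=O(\log n)$. If $d$ is hierarchical, we take $d'=d$ and $\sigma=1$.

Let $D=\lfloor\log_2\Delta\rfloor+1$. For $0\le i<D$, the *clusters* of level $i$ are the equivalence classes of the relation $d'<2^i$. The only cluster of level $D$ is the whole network. The clusters are nested, those of level $0$ are single nodes, and those of level $i$ have $d$-diameter less than $2^i$.

### B. The network policy, PARE-N

An online policy may hold one copy per level where the offline schedule holds a single copy. Giving each level its own pool of space would multiply the space factor by $D$. PARE-N instead makes all levels share one price at each node. Two further ideas stop the levels from overcharging one another.

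- A lease of level $i$ receives budget $2^{i/2}$, although its transfers cost about $2^i$. This makes the effect of a lease on lower levels decay geometrically.
- A lease may pass for free through an initial period made expensive by lower levels. Each level can use each lower-level payment only once to justify this.

Set

$$b_i=2^{i/2},\qquad\kappa=\frac1{36},\qquad\lambda=\frac{\rho}{4\sqrt\Delta}.$$

A lease $(t,e)$ now has a level, a node, and a *paid part* $(s,e)$, where $t\le s<e$. Let $n_u(\tau)$ count the leases at $u$ whose paid parts contain $\tau$. The price at $u$ is

$$p_u(\tau)=\lambda\,(1+\kappa/B_u)^{n_u(\tau)}.$$

The *payment density* $\pi_\ell$ of a lease $\ell$ is zero outside its paid part. On the paid part it equals the price at the lease's node just before $\ell$ was added. We view it as a mass spread over time. Portions of this mass may later be *$i$-marked*, separately for each level $i$ above that of $\ell$.

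Suppose that node $v$ requests file $m$ in slot $t$ and lacks it. PARE-N proceeds as follows.

**(I) Fetch.** Let $i$ be the highest level whose cluster $C\ni v$ contains neither the origin nor a readable copy of $m$. Fetch $m$ from within the level-$(i+1)$ cluster of $v$.

**(II) Quote.** For each $u\in C$, consider the payment mass at $u$ that belongs to leases of level below $i$ and is not $i$-marked. Let $s_u\ge t$ be the earliest time after which at most $5b_i$ of this mass lies. Let $e_u$ be the largest $e\le t+2^i/\rho$ with

$$\int_{s_u}^{e}p_u(\tau)\,d\tau\le b_i.$$

**(III) Write.** Choose $u\in C$ with the largest $e_u$. Send $m$ from $v$ to $u$, and create there a level-$i$ lease $(t,e_u)$ with paid part $(s_u,e_u)$. At this node only, $i$-mark the mass considered in (II) that lies after $s_u$.

All existing leases of lower level end before $t+2^i/\rho$, so $s_u<e_u$. As before, the file is held in the integer slots inside its lease.

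### C. Performance and optimality

**Theorem 4.** *PARE-N never holds more than $288\,(8+\ln(\Delta/\rho))\,B_u$ files at node $u$. For every request string and every offline schedule $S$,*

$$\mathbb E[\mathrm{cost}(\text{PARE-N})]\le16\sigma\,\mathrm{delay}(S)+8D\rho\,\mathrm{occ}(S).$$

*In particular, PARE-N is $O(\log n+\log\Delta)$-competitive. On hierarchical networks it is deterministic and $\sigma=1$.*

*Proof.* See Appendix D. ∎

We have not optimized the constants.

**Corollary 2.** *Let $0<\epsilon\le1$. On every hierarchical network, a deterministic retention-only policy with space factor $O(\log(2\Delta/\epsilon))$ has delay at most*

$$16\,\mathrm{delay}(S)+\epsilon\,\mathrm{occ}(S)$$

*for every request string and every $S$. In the worst case over such networks, this guarantee requires space factor $\Omega(\log(\Delta/\epsilon))$ as $\Delta/\epsilon\to\infty$, even with randomization.*

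*Proof.* For the upper bound, run PARE-N with parameter $\rho=\epsilon/(8D)$.

For the lower bound, take two nodes at distance $\Delta$ with $B_u=1$. Put all origins at one node and all requests at the other. The guarantee then implies $\mathbb E[\mathrm{misses}]\le16\,\mathrm{OPT}_1+(\epsilon/\Delta)T$, and Theorem 2(a) applies. ∎

When distances are hop counts, $\Delta\le n$ and the ratio in Theorem 4 is $O(\log n)$. This is optimal in the worst case, even with eviction and unlimited space. The transfers of one file form an online Steiner tree joining its origin to its requesters. On diamond graphs, every randomized online algorithm pays $\Omega(\log n)$ times the cost of the optimal tree [17], [18]. An offline schedule can send the file along the optimal tree and hold it for at most $n$ slots, with damage at most 1 when $\rho=n^{-2}$. Repeating the instance with fresh files overcomes any additive constant.

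## VII. Conclusions

Expiry can do the work of eviction on arbitrary request strings, at the price of a logarithmic factor in space. That factor remains necessary with randomization, timer resets and knowledge of a stationary source. A single logarithmic factor also suffices in a network of cooperating caches.

The exact constant in Corollary 1 remains open for a fixed $\alpha$. Our network policy needs linear damage and coordination within clusters. We do not know whether the factor $D$ on its damage term is necessary.

## References

[1] S. Shukla and A. A. Abouzeid, "Optimal storage aware caching policies for content-centric clouds," arXiv:1606.06339, 2016.

[2] L. A. Belady, "A study of replacement algorithms for a virtual-storage computer," *IBM Systems Journal*, 1966.

[3] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, 1985.

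[4] R. Fagin, "Asymptotic miss ratios over independent references," *J. Computer and System Sciences*, 1977.

[5] H. Che, Y. Tung and Z. Wang, "Hierarchical web caching systems: Modeling, design and experimental results," *IEEE J. Selected Areas in Communications*, 2002.

[6] S. Basu, A. Sundarrajan, J. Ghaderi, S. Shakkottai and R. Sitaraman, "Adaptive TTL-based caching for content delivery," arXiv:1704.04448, 2017.

[7] D. Carra, G. Neglia and P. Michiardi, "Elastic provisioning of cloud caches: A cost-aware TTL approach," arXiv:1802.04696, 2018.

[8] N. Carlsson and D. Eager, "Worst-case bounds and optimized cache on $M$th request cache insertion policies under elastic conditions," arXiv:1812.07264, 2018.

[9] K. Elsayed, F. Geyer and A. Rizk, "Utility-driven optimization of TTL cache hierarchies under network delays," arXiv:2405.04402, 2024.

[10] M. Khare and N. E. Young, "Caching with rental cost and zapping," arXiv:1208.2724, 2012.

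[11] B. Awerbuch, Y. Azar and S. Plotkin, "Throughput-competitive on-line routing," *Proc. FOCS*, 1993.

[12] A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, 1994.

[13] B. Awerbuch, Y. Bartal and A. Fiat, "Distributed paging for general networks," *J. Algorithms*, 1998.

[14] X. Li, C. G. Plaxton, M. Tiwari and A. Venkataramani, "Online hierarchical cooperative caching," *Theory of Computing Systems*, 2006.

[15] N. Laoutaris, H. Che and I. Stavrakakis, "The LCD interconnection of LRU caches and its analysis," *Performance Evaluation*, 2006.

[16] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Computer and System Sciences*, 2004.

[17] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem," *SIAM J. Discrete Mathematics*, 1991.

[18] Y. Bartal, A. Fiat and Y. Rabani, "Competitive algorithms for distributed data management," *J. Computer and System Sciences*, 1995.

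## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix a slot $s$. At most $g-1$ leases start in slots $s-g+1,\dots,s-1$. Let $N$ be the number of leases that start by slot $s-g$ and contain $s$, and suppose that $N\ge1$.

The last of these starts at some $t\le s-g$, and the other $N-1$ contain $(t,s]$. Since it extends strictly beyond $s$, it pays more than $g\,p(N-1)$. By (1),

$$\alpha^{\lfloor(N-1)/B\rfloor}<\frac{\delta_{\max}}{g\lambda}.$$

Hence $N\le B\lceil\log_\alpha(\delta_{\max}/(g\lambda))\rceil$. ∎

**Proof of Lemma 2.**

*Classifying the leases.* The leases of one file are disjoint, because each starts at a miss. Assign a lease of file $m$ that starts in slot $t$ to the last miss of $S$ on $m$ in a slot $a\le t$. If $S$ keeps that copy for $R\ge0$ slots, then $t\le a+R$.

Among the leases assigned to this miss, call the last one *final* and the others *inner*. An inner lease ends by the start of the next one, so it lies in $(a,a+R]$. Consequently, at most $B$ inner leases contain any given time, and their total length is at most $\mathrm{occ}(S)$.

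Call a lease *charged* if it is final or capped. Let $Y$ be the total delay of the misses that created charged leases. With no caps, $Y\le\mathrm{delay}(S)$.

Now let $R_m=f^{-1}(\delta_m)$. At most $R/R_m$ capped inner leases are assigned to the miss above, and there are none unless $R\ge R_m$. For $R\ge R_m$, convexity and $f(0)=0$ give $\delta_mR/R_m\le f(R)$. Thus $Y\le\mathrm{cost}(S)$.

*The potential.* Let $\phi(j)=\sum_{i=0}^{j-1}p(i)$. This function is convex, and

$$\phi(j+B)=\alpha\,\phi(j)+\lambda B.$$

For $0\le r\le B$, it follows that

$$\phi(j+r)\le\left(1-\frac rB\right)\phi(j)+\frac rB\,\phi(j+B)\le\alpha\,\phi(j)+\lambda r. \tag{4}$$

Let $c(\tau)$ and $r(\tau)$ count the charged and uncharged leases that contain $\tau$ at the end of the run. Let $P_c$ and $P_r$ be the total payments of the two kinds. Uncharged leases are inner, so $r(\tau)\le B$ and $\int r\le\mathrm{occ}(S)$.

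In order of creation, the $j$th lease containing $\tau$ pays the price $p(j-1)$ there. The $j$th charged lease containing $\tau$ pays at least this price. Therefore

$$P_c+P_r=\int\phi\big(c(\tau)+r(\tau)\big)\,d\tau,\qquad P_c\ge\int\phi\big(c(\tau)\big)\,d\tau.$$

By (4),

$$P_r\le(\alpha-1)P_c+\lambda\,\mathrm{occ}(S).$$

Each uncharged lease pays exactly its delay, and $P_c\le Y$. Hence

$$\mathrm{delay}(\mathrm{PARE})=Y+P_r\le\alpha Y+\lambda\,\mathrm{occ}(S).$$

The two bounds on $Y$ give the two claims. ∎

## Appendix B: Proof of Theorem 2

Divide time into *frames* of $B$ slots. A *block* is a set of $B$ files, and distinct blocks are disjoint. A *sweep* is a frame that requests each file of one block once, in a fixed order.

In a *block string*, every frame is idle or a sweep, and no block reappears after the next block has started. On a block string with $N$ blocks, LRU with capacity $B$ misses only first requests, and $\mathrm{OPT}_B=BN$.

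**Lemma 3.** *Let $\alpha,q,\omega$ be as in (2), and put $\theta=\omega q^{-K/B}$. There is a constant $c_0$, depending only on $\alpha,q,B,K$, with the following property. For every randomized timer policy with capacity $K$ and every $J\ge1$, some block string of $T=BJ$ slots has*

$$\mathbb E[\mathrm{misses}]\ge\alpha\,\mathrm{OPT}_B+\theta T-c_0.$$

*Proof.* We build an infinite string and keep its first $J$ frames. The construction uses only expectations, so the string does not depend on the policy's random choices. Frame 1 sweeps the first block.

*Weights.* Suppose that the current block has just been swept in frame $j$. For $i>j$, let $y(i)\in[0,1]$ be the expected fraction of its files whose current timers keep them in the cache in the first slot of frame $i$.

We maintain numbers $x(i)$, initially zero. To *retire* the block means never to request it again, and to add $y(i)$ to $x(i)$ for every $i>j$. The timers of retired files cannot change. So $Bx(i)$ is at most the expected occupancy in the first slot of frame $i$, and $x(i)\le K/B$ throughout. The *weight* of frame $i$ is

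$$w(i)=\theta q^{x(i)}\in[\theta,\omega].$$

*The next step.* Using the current weights, put $W(i)=\sum_{s=j+1}^{i}w(s)$, with $W(j)=0$. There are two cases.

**Case 1: some $i>j$ has $1-y(i)\ge W(i)$.** Stay idle until frame $i$, and sweep the same block in that frame. This sweep causes at least $B(1-y(i))\ge BW(i)$ expected misses. We call frames $j+1,\dots,i$ a *waiting period*. Their weights never change again, and their total weight is at most 1.

**Case 2: $y(i)>1-W(i)$ for all $i>j$.** Retire the block and sweep a new block in frame $j+1$, which causes $B$ misses.

We bound the weight added by this retirement. Let $\psi(z)=\max\{q^{1-z}-1,0\}$, which is nonincreasing. The weight of frame $i$ grows by

$$w(i)\big(q^{y(i)}-1\big)\ge w(i)\,\psi(W(i)).$$

The points $W(i)$ tend to infinity in steps of size at most $\omega$. Hence

$$
\begin{aligned}
\sum_{i>j}w(i)\,\psi(W(i))
&\ge\sum_{i>j}w(i)\,\psi(W(i-1))-\omega\,\psi(0)\\
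&\ge\int_0^1\psi(z)\,dz-\omega(q-1)\\
&=\frac{q-1}{\ln q}-1-\omega(q-1)\\
&=\alpha-1+\omega,
\end{aligned}
$$

where the last step uses (2). Only frames with $W(i)<1$ contribute to the left side. So the retirement adds weight at least $\alpha-1+\omega$ to frames before $j+1/\theta$.

*Summing.* Let $N$ blocks start in the first $J$ frames, and let $Z$ be the final total weight of these frames. Of the first $N-1$ retirements, at most $1/\theta$ occur after frame $J-1/\theta$. Therefore

$$Z\ge\theta J+(N-1-1/\theta)(\alpha-1+\omega).$$

The $N$ frames that start blocks have total weight at most $N\omega$. Every other frame lies in one waiting period, and at most one waiting period is cut off at frame $J$. Thus

$$\frac{\mathbb E[\mathrm{misses}]}{B}\ge N+Z-N\omega-1\ge\alpha N+\theta J-1-(1+1/\theta)(\alpha-1+\omega).$$

Multiplying by $B$ proves the lemma. ∎

**Part (a).** The hypothesis on $K$ says that $\theta>\epsilon$. Let $J\to\infty$ in Lemma 3.

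**Part (b).** Fix $J$ with $(\theta-\epsilon)BJ\ge c_0+1$. With the file names fixed, there are finitely many block strings of $J$ frames. There are also finitely many deterministic timer policies on these strings, once expiries are truncated at the horizon.

Lemma 3 applies to every mixture of these policies. By the minimax theorem, there is one distribution on the strings under which every timer policy with capacity $K$ has

$$\mathbb E[\mathrm{misses}-\alpha\,\mathrm{OPT}_B]\ge\epsilon BJ+1. \tag{5}$$

Concatenate independent samples from this distribution, with fresh files in each sample. Start at a uniformly random slot of the first sample. Up to renaming of files, the resulting source is stationary and ergodic. LRU misses only first requests, at rate $r=\mathbb E[\mathrm{OPT}_B]/(BJ)$.

Conditioned on the past, the way a policy treats the files of the next sample is itself a timer policy with capacity $K$ that starts empty. So (5) holds for each complete sample. The long-run expected miss rate is therefore at least $\alpha r+\epsilon+1/(BJ)$. ∎

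## Appendix C: Proof of Theorem 3

**Part (a).** Let $\gamma=\delta_{\min}/f^{-1}(\delta_{\min})$, so that $\Gamma=\delta_{\max}/\gamma$. Run PARE with

$$\alpha=\Gamma^{1/(\beta+1)},\qquad\lambda=\alpha\gamma,\qquad R_m=f^{-1}(\delta_m).$$

Since $\delta_{\max}/\lambda=\alpha^\beta$, Lemma 1 with $g=1$ gives capacity $\beta B$.

The ratio $f(R)/R$ is nondecreasing, so $\gamma\le\delta_m/R_m$ for every file. If $S$ keeps a copy of $m$ for $R$ slots, then

$$\gamma R\le\delta_mR/R_m\le\max\{\delta_m,f(R)\}.$$

Summing over copies gives $\gamma\,\mathrm{occ}(S)\le\mathrm{cost}(S)$. Lemma 2 now gives

$$\mathrm{delay}(\mathrm{PARE})\le2\alpha\,\mathrm{cost}(S).$$

Each write by PARE causes damage at most $f(R_m)=\delta_m$. Its total cost is therefore at most $4\alpha\,\mathrm{cost}(S)$.

**Part (b).** Let $\delta$ be the common delay, so that $f(\Gamma)=\delta$. Consider a block string. Define the *span* of a file as the time from its first request to its last. The spans sum to at most $BT$.

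On each miss, let $S$ write the file for $\lfloor\Gamma\rfloor$ slots or until its last request, whichever is shorter. This schedule holds at most $B$ files. Each miss costs at most $2\delta$, and consecutive misses on one file are more than $\Gamma$ slots apart. Hence

$$\mathrm{cost}(S)\le2\delta\,(\mathrm{OPT}_B+BT/\Gamma).$$

On all block strings, a $c$-competitive policy therefore satisfies

$$\mathbb E[\mathrm{misses}]\le2c\,\mathrm{OPT}_B+\frac{2cB}{\Gamma}\,T+O(1).$$

Apply Lemma 3 with $\alpha=2c$, $q=8c\ln(4c)$ and $K=\beta B$. By (3) with $y=4c$, we have $\omega\ge2c/q$. Letting $T\to\infty$ gives

$$\frac{2cB}{\Gamma}\ge\omega q^{-\beta}\ge2c\,q^{-(\beta+1)}.$$

Thus $q^{\beta+1}\ge\Gamma/B$, which is the claim. ∎

## Appendix D: Proof of Theorem 4

Adding a lease $\ell$ at $u$ raises $p_u$ by $(\kappa/B_u)\pi_\ell$. So at every stage of the run,

$$B_u\,p_u(\tau)=B_u\lambda+\kappa\sum_{\ell\text{ at }u}\pi_\ell(\tau). \tag{6}$$

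Every lease has a level $i\le D-1$, so $2^i\le\Delta$. Its total payment is at most $b_i\le\sqrt\Delta$.

### 1. Space

Fix a node $u$. In this part, $n_u$ and $p_u$ take their values at the end of the run. Let $A(\tau)$ be the number of leases at $u$ that contain $\tau$. The occupancy in slot $t$ is $A(t)$.

**Lemma 4.** *For every $\tau$, we have $A(\tau)\le2n_u(\tau)$.*

*Proof.* Let $U_i$ count the level-$i$ leases at $u$ that contain $\tau$ outside their paid parts. Such a lease $(t,e)$, with paid part $(s,e)$, has $t<\tau\le s$.

The mass lying after a given time varies continuously with that time. Since $s>t$, the lease therefore marked exactly $5b_i$ of mass. This mass lies after $s$ and belongs to earlier leases of lower level. Each of those leases contains $\tau$.

No mass is $i$-marked twice. Hence, if $A_j$ counts the level-$j$ leases at $u$ that contain $\tau$,

$$5b_iU_i\le\sum_{j<i}A_jb_j.$$

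Since $\sum_{i>j}b_j/b_i\le1+\sqrt2$, we obtain

$$A(\tau)-n_u(\tau)=\sum_iU_i\le\frac{1+\sqrt2}{5}\,A(\tau)\le\frac{A(\tau)}2.$$

This proves the lemma. ∎

Put $G=\Delta/\rho\ge1$ and $\beta=288(8+\ln G)$. We prove $A(t)\le\beta B_u$ by induction on the slot $t$, starting from $A(1)=0$.

Leases start only at integer times, at most one per slot. So $A$ is nonincreasing on $(t-1,t]$, and at most $A(t-1)+1\le(\beta+1)B_u$ leases at $u$ meet this interval. Their total payment is at most $(\beta+1)B_u\sqrt\Delta$. Averaging (6) over the interval gives a time $\tau\in(t-1,t]$ with

$$\frac{p_u(\tau)}{\lambda}\le1+\frac{\kappa(\beta+1)\sqrt\Delta}{\lambda}=1+\frac{(\beta+1)G}{9}\le\beta G.$$

Because $\ln(1+\kappa/B_u)\ge1/(72B_u)$, it follows that $n_u(\tau)\le72B_u\ln(\beta G)$. By Lemma 4,

$$A(t)\le A(\tau)\le144B_u(\ln\beta+\ln G)\le\beta B_u.$$

The last step uses $\ln G\le\beta/288$, and $\ln\beta\le\beta/288$ for $\beta\ge2304$. This proves the space bound.

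### 2. Cost

Fix the ultrametric $d'$. Let $N_i$ be the number of level-$i$ leases, and put

$$X=\sum_i2^iN_i.$$

A level-$i$ lease costs at most $2^{i+1}$ to fetch, $2^i$ to place, and $2^i$ in damage. So

$$\mathrm{cost}(\text{PARE-N})\le4X. \tag{7}$$

Fix a level $i$, a cluster $C$ of that level, and a file $m$ whose origin is outside $C$. An *entry* is a transfer of $m$ by $S$ from outside $C$ into $C$.

The leases created for $(i,C,m)$ are disjoint, because each starts when PARE-N has no readable copy of $m$ in $C$. Call such a lease, starting in slot $t$, *inner* if it has a successor starting in some slot $t'$ and $S$ makes no entry in slots $t+1,\dots,t'$.

In that case, $S$ has a readable copy of $m$ in $C$ in slot $t'$, since it serves a request there without an entry. Moreover, if $C$ has a readable copy in slot $s+1$ and there is no entry in slot $s$, then $C$ has a readable copy in slot $s$. By backward induction, $S$ holds $m$ in $C$ in all of the slots $t+1,\dots,t'$. Two facts follow.

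**(F1)** At most $B(C):=\sum_{u\in C}B_u$ inner leases for $(i,C)$, over all files, contain any given time.

**(F2)** The inner leases of level $i$, over all clusters, have total length at most $\mathrm{occ}(S)$.

Call a level-$i$ lease *capped* if its length is $2^i/\rho$. We bound the contributions of three kinds of lease to $X$.

*Leases that are not inner.* For each $(i,C,m)$, charge the last lease to an entry made no later than the slot in which the first lease starts. Such an entry exists because the caches start empty. Charge every other lease that is not inner to an entry in its slots $t+1,\dots,t'$. These entries are distinct.

A transfer from $u$ to $v$ is an entry for at most one cluster of level $i$, and only if $2^i\le d'(u,v)$. Its total charge over all levels is at most $2d'(u,v)$. These leases therefore contribute at most $2\,\mathrm{delay}'(S)$ to $X$, where $\mathrm{delay}'$ measures transfers in $d'$.

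*Capped inner leases.* Each contributes $\rho$ times its length. By (F2), together they contribute at most $D\rho\,\mathrm{occ}(S)$.

*Uncapped inner leases.* Let $F_i$ be their number at level $i$. Let $z_{i,u}(\tau)$ be the sum of the following densities at node $u$, at the end of the run:

- all payments of leases of level at least $i$;
- the $i$-marked parts of the payments of leases of lower level.

Each level-$i$ lease marks at most $5b_i$ of mass. Hence

$$\sum_u\int z_{i,u}\le\sum_{j\ge i}N_jb_j+5N_ib_i. \tag{8}$$

Consider an uncapped inner lease $(t,e)$ for $(i,C)$. When it was created, every $u\in C$ quoted an end time $e_u\le e<t+2^i/\rho$. So every quote used its whole budget: $\int_{s_u}^{e_u}p_u=b_i$, at the prices of that moment.

At that moment, at most $5b_i$ of the lower-level mass at $u$ after $s_u$ was not $i$-marked. All other payment mass then present at $u$ after $s_u$ is counted in $z_{i,u}$, because payments and marks are never removed. By (6),

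$$B_ub_i\le B_u\lambda\,(e-t)+5\kappa b_i+\kappa\int_t^ez_{i,u}.$$

Now

$$\lambda(e-t)\le\frac{2^i}{4\sqrt\Delta}\le\frac{b_i}4,\qquad5\kappa\le\frac14\le\frac{B_u}4.$$

Therefore $B_ub_i\le2\kappa\int_t^ez_{i,u}$. Summing over $u\in C$ gives

$$B(C)\,b_i\le2\kappa\int_t^e\sum_{u\in C}z_{i,u}.$$

Sum this over the uncapped inner leases for $(i,C)$. By (F1), each time is covered at most $B(C)$ times, so $B(C)$ cancels. Summing next over the clusters of level $i$ and using (8), we get

$$F_ib_i\le2\kappa\Big(\sum_{j\ge i}N_jb_j+5N_ib_i\Big).$$

Multiply by $b_i$ and sum over $i$. Since $b_i^2=2^i$ and $\sum_{i\le j}b_i\le(2+\sqrt2)\,b_j$,

$$\sum_i2^iF_i\le2\kappa\,(7+\sqrt2)\,X\le\frac X2.$$

*Combining the bounds.* The three contributions give

$$X\le2\,\mathrm{delay}'(S)+D\rho\,\mathrm{occ}(S)+\frac X2.$$

By (7),

$$\mathrm{cost}(\text{PARE-N})\le16\,\mathrm{delay}'(S)+8D\rho\,\mathrm{occ}(S).$$

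The schedule $S$ does not depend on $d'$, so $\mathbb E[\mathrm{delay}'(S)]\le\sigma\,\mathrm{delay}(S)$. Taking expectations completes the proof. ∎
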